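# SHARP STEP-SIZE CONDITIONS FOR THE BACKWARD-BACKWARD ALGORITHM IN $p$-UNIFORMLY CONVEX METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the backward-backward algorithm for the split minimization problem in a complete $p$-uniformly convex metric space of arbitrary diameter. Both convex functions are assumed to have minimizers, and one of them to be well posed, for instance uniformly convex. We prove strong convergence when the step sizes tend to infinity, have consecutive ratios bounded away from zero, and satisfy an explicit series condition, which holds for every nondecreasing unbounded sequence. The last two requirements are unnecessary in bounded spaces, in CAT(0) spaces, and when $p=2$ and one function is uniformly convex. For step sizes whose consecutive ratios are bounded above and away from zero, our conditions are necessary and sufficient for convergence on all problems of a given growth order, however often each step size is repeated. Necessity is proved by constructing renormings of Hilbert space in which the iterates escape to infinity. These results correct and extend a theorem of Izuchukwu, Ugwunnadi, Mewomo, Khan and Abbas.

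*Key words and phrases.* Split minimization problem, backward-backward algorithm, $p$-uniformly convex space, resolvent, renorming.

## 1. INTRODUCTION

Let $(X,d)$ be a geodesic space, and let $\Gamma(X)$ be the set of proper, convex and lower semicontinuous functions $X\to(-\infty,\infty]$. Given $f,g\in\Gamma(X)$, the Split Minimization Problem (SMP) is to

$$\text{minimize }\ \Psi(x,y)=f(x)+g(y)\ \text{ over }X\times X.\tag{1.1}$$

Proximal methods for such problems go back to Martinet [13] and Rockafellar [15]. Bačák [3] carried the proximal point algorithm over to complete CAT(0) spaces, and Choi and Ji [9] to the $p$-uniformly convex spaces of Naor and Silberman [14]. These are the geodesic spaces in which, for some $c>0$,

$$d(v,(1-t)x\oplus ty)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2t(1-t)d(x,y)^p\tag{1.2}$$

for all $x,y,v\in X$ and $t\in[0,1]$. Following Kuwae [11], the resolvent of $\varphi\in\Gamma(X)$ is

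$$J^\varphi_\mu x=\operatorname*{argmin}_{v\in X}\Big(\varphi(v)+\frac{d(v,x)^p}{p\mu^{p-1}}\Big),\qquad\mu>0.$$

The Backward-Backward Algorithm (BBA) with step sizes $\mu_n>0$ starts from $x_1\in X$ and sets

$$y_n=J^g_{\mu_n}x_n,\qquad x_{n+1}=J^f_{\mu_n}y_n.\tag{1.3}$$

For $p=2$ and a constant step $\mu$, the BBA was analysed in Hilbert spaces by Acker and Prestel [1] and by Bauschke, Combettes and Reich [5]. Banert [4] and Ariza-Ruiz, López-Acedo and Nicolae [2] treated CAT(0) spaces. In these settings it minimizes $\Psi(x,y)+d(x,y)^2/(2\mu)$, rather than $\Psi$. Beyond CAT(0) spaces, compositions of fixed mappings were studied in [2, 6, 12] under forms of firm nonexpansiveness. In particular, Lauster and Luke [12] proved local linear convergence in CAT($\kappa$) spaces under metric subregularity. In Hilbert spaces, Cabot and Frankel [8] studied a related alternating scheme in which the coupling term vanishes asymptotically.

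The work closest to ours is that of Izuchukwu, Ugwunnadi, Mewomo, Khan and Abbas, who state the following.

**Statement 1.1** ([10, Theorem 3.3]). *If $X$ is a bounded complete $p$-uniformly convex space, both $f,g\in\Gamma(X)$ are uniformly convex, and $n/\sum_{i\le n}\mu_i^{p-1}\to0$, then $(x_n,y_n)$ converges to a solution of (1.1).*

The step-size hypothesis here needs correction: $\mu_n\to\infty$ is necessary even on $[0,1]$ (Proposition 3.4). Our main aim is to remove the boundedness of $X$. Resolvents need not be nonexpansive in this setting, and boundedness of the iterates turns out to depend on how much the step sizes decrease on their way to infinity. We measure this by

$$\rho_n=\prod_{i<n}\min\Big\{1,\frac{\mu_{i+1}}{\mu_i}\Big\}.$$

Suppose that one of $f,g$ is uniformly convex and that the other has a minimizer. We show that the BBA converges strongly to a solution, in every complete $p$-uniformly convex space, provided that $\mu_n\to\infty$, $\inf_n\mu_{n+1}/\mu_n>0$ and

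$$\sum_{n=1}^\infty(\mu_{n+1}-\mu_n)^+\,\rho_n^{(p-2)/2}=\infty.\tag{1.4}$$

For $p=2$, for bounded $X$, and for CAT(0) spaces, $\mu_n\to\infty$ alone suffices.

Conversely, suppose that a sequence tends to infinity with bounded consecutive ratios and violates (1.4). After repeating each term finitely many times, we obtain step sizes for which the iterates tend to infinity. This happens in a renormed Hilbert space, for two uniformly convex functions with a common minimizer. We prove both results for well-posed functions with any growth order $r\in[1,p]$. The criterion then changes form at $r=p/(p-1)$.

Section 2 contains the facts we need on the geometry of the space and on resolvents. We prove the convergence theorem in Subsection 3.1 and its converse in Subsection 3.2. Section 4 evaluates the criterion for concrete step-size rules.

## 2. PRELIMINARIES

### 2.1. Geometry of $p$-uniformly convex spaces

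If $X$ has more than one point, then (1.2) forces $p\ge2$. Indeed, along a geodesic issuing from $v$, the second differences of $d(v,\cdot)^p$ with increment $t$ at an interior point are $O(t^2)$, while (1.2) bounds them below by a positive multiple of $t^p$. Throughout, therefore, $p\ge2$, $q=p/(p-1)$, and $X$ is a complete $p$-uniformly convex space. Decreasing $c$ if necessary, we assume $c\le2$.

CAT(0) spaces are characterized by (1.2) with $p=c=2$. They satisfy Reshetnyak's inequality (see [2, (2)])

$$d(x,b)^2+d(y,a)^2\le d(x,a)^2+d(y,b)^2+2d(x,y)d(a,b).\tag{2.1}$$

The following fact is standard.

**Lemma 2.1.** *A CAT(0) space satisfies (1.2) for every $p\ge2$, with $c=2^{2-p}$.*

*Proof.* If $w$ is the midpoint of $x$ and $y$, then

$$d(v,w)^p+2^{-p}d(x,y)^p\le\big(d(v,w)^2+\tfrac14d(x,y)^2\big)^{p/2}\le\tfrac12d(v,x)^p+\tfrac12d(v,y)^p.$$

Now use the convexity of $d(v,\cdot)^p$ on $[x,w]$ and on $[w,y]$. ∎

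The next lemma produces norms with prescribed supporting functionals.

**Lemma 2.2.** *Let $\eta>0$, and let $e_k,\xi_k$ $(k\ge1)$ be vectors of length at most $2$ in a real Hilbert space $(\mathcal H,|\cdot|)$ such that*

$$\langle\xi_k,e_k\rangle=1,\qquad|\langle\xi_k,e_j\rangle|\le1-\eta|e_j-e_k|^2\quad\text{for all }j,k.\tag{2.2}$$

*Then $\mathcal H$ has an equivalent norm $\|\cdot\|$, which is $p$-uniformly convex for every $p\ge2$, such that $\|e_k\|=1$ and $|\langle\xi_k,z\rangle|\le\|z\|$ for all $k$ and $z$.*

*Proof.* Define

$$\|z\|_k^2=\langle\xi_k,z\rangle^2+\frac\eta{25}\big|z-\langle\xi_k,z\rangle e_k\big|^2,\qquad\|z\|=\sup_k\|z\|_k.$$

Each $\|\cdot\|_k$ is a Hilbert norm, and $(2+5/\sqrt\eta)^{-1}|z|\le\|z\|_k\le\sqrt{4+\eta}\,|z|$. Apply Lemma 2.1 to $\|\cdot\|_k$, bound $\|x-y\|_k$ below by a fixed multiple of $\|x-y\|$, and take the supremum over $k$. This gives (1.2) for $\|\cdot\|$ along line segments. In particular, the norm is strictly convex, so segments are the only geodesics.

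Since $e_j-\langle\xi_k,e_j\rangle e_k=(e_j-e_k)-\langle\xi_k,e_j-e_k\rangle e_k$, this vector has length at most $5|e_j-e_k|$. Hence (2.2) gives $\|e_j\|_k\le1$, with equality for $j=k$. The last assertion is clear. ∎

### 2.2. Convex functions and their resolvents

**Definition 2.3.** A function $\varphi\in\Gamma(X)$

- is *well posed* if it has a minimizer to which every minimizing sequence converges;
- has *growth of order* $r\ge1$ if it has a minimizer $a$ and, for some $K$, $d(x,a)^r\le K(1+\varphi(x)-\varphi(a))$ for all $x$;
- is *uniformly convex* if $\varphi(\frac12x\oplus\frac12y)\le\frac12\varphi(x)+\frac12\varphi(y)-\psi(d(x,y))$ for all $x,y$ and some strictly increasing $\psi:[0,\infty)\to[0,\infty)$.

On a bounded space, every $\varphi\in\Gamma(X)$ with a minimizer has growth of every order.

**Lemma 2.4.** *A well-posed function has growth of order $1$. A uniformly convex function is well posed and has growth of order $2$.*

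*Proof.* If $\varphi$ is well posed with minimizer $a$, there is $\delta>0$ with $\varphi(x)-\varphi(a)\ge\delta$ whenever $d(x,a)=1$. By convexity, $\varphi(x)-\varphi(a)\ge\delta d(x,a)$ whenever $d(x,a)\ge1$.

Let $\varphi$ be uniformly convex, and fix $x_0$ with $\varphi(x_0)<\infty$. Lower semicontinuity bounds $\varphi$ below near $x_0$. By convexity, $\varphi\ge\varphi(x_0)-K$ on the ball of radius $2$ about $x_0$, for some $K$. Suppose that $\varphi(x)<\infty$ and $N=\lfloor d(x,x_0)\rfloor\ge1$, and divide $[x_0,x]$ into $N$ equal parts. The second differences of $\varphi$ at the division points are at least $2\psi(2)$, so

$$\varphi(x)\ge\varphi(x_0)-KN+\psi(2)N(N-1).$$

Thus $\varphi$ is bounded below and grows at least quadratically. For a minimizing sequence $\{w_n\}$, the midpoint inequality gives $\psi(d(w_n,w_k))\to0$ as $n,k\to\infty$. Hence the sequence converges to a minimizer, which is unique. ∎

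By (1.2), the function minimized in the definition of $J^\varphi_\mu x$ is uniformly convex, so the resolvent is well defined. The next estimates are standard; (2.3) is [10, (2.3)].

**Lemma 2.5.** *Let $\varphi\in\Gamma(X)$, $\lambda=\mu^{p-1}$, $w=J^\varphi_\mu x$ and $s=d(x,w)$. For every $v\in X$,*

$$\varphi(w)+\frac{s^p}{p\lambda}+\frac{c\,d(w,v)^p}{2p\lambda}\le\varphi(v)+\frac{d(x,v)^p}{p\lambda},\tag{2.3}$$

$$\varphi(w)-\varphi(v)\le(s/\mu)^{p-1}d(w,v).\tag{2.4}$$

*If $v$ minimizes $\varphi$, then $s\le d(x,v)$ and $d(w,v)\le2d(x,v)$. If in addition $X$ is CAT(0), then*

$$D:=d(x,v)^2-d(w,v)^2-s^2\ge0,\qquad\varphi(w)-\varphi(v)\le\frac{s^{p-2}D}{2\lambda}.\tag{2.5}$$

*Proof.* We may assume $\varphi(v)<\infty$. Comparing $w$ with $w_t=(1-t)w\oplus tv$ gives

$$t(\varphi(w)-\varphi(v))\le\frac{d(x,w_t)^p-s^p}{p\lambda}.$$

Estimate $d(x,w_t)$ by (1.2), or by $s+t\,d(w,v)$, then divide by $t$ and let $t\downarrow0$. This yields (2.3) and (2.4), respectively. The two bounds for a minimizer follow from (2.3) and the triangle inequality.

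In a CAT(0) space, $d(x,w_t)^2\le s^2+tD+t^2d(w,v)^2$. For $s>0$ the same limit gives the second inequality in (2.5), and hence the first. For $s=0$ we have $D=0$, and (2.4) applies. ∎

We also need the following form of the familiar convergence of resolvents to the metric projection.

**Lemma 2.6.** *Let $\varphi\in\Gamma(X)$ and $S=\operatorname{argmin}\varphi\ne\emptyset$. Every $u\in X$ has a unique nearest point $P_Su$ in $S$. If $u_n\to u$ and $\mu_n\to\infty$, then $J^\varphi_{\mu_n}u_n\to P_Su$.*

*Proof.* Assume $\min\varphi=0$. As $\varepsilon\downarrow0$, the numbers $\delta_\varepsilon=\operatorname{dist}(u,\{\varphi\le\varepsilon\})$ increase to some $\delta\le\operatorname{dist}(u,S)$. Call $\{w_n\}$ *good* if $\varphi(w_n)\to0$ and $\limsup d(u,w_n)\le\delta$. Good sequences exist.

For a good sequence and large $n,k$, the midpoint of $w_n$ and $w_k$ lies in $\{\varphi\le\varepsilon\}$. So (1.2) gives

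$$\limsup_{n,k\to\infty}\frac c8d(w_n,w_k)^p\le\delta^p-\delta_\varepsilon^p\qquad\text{for every }\varepsilon>0.$$

Hence $\{w_n\}$ converges to a point of $S$, and $\delta=\operatorname{dist}(u,S)$. Interlacing shows that all good sequences have the same limit, which is therefore the unique nearest point. Finally, $\{J^\varphi_{\mu_n}u_n\}$ is good by Lemma 2.5 with $v=P_Su$. ∎

## 3. STRONG CONVERGENCE ANALYSIS

Fix $r\in[1,p]$ and put

$$m=\frac pr-1,\qquad\beta=\frac m{p-1}\in[0,1],\qquad\alpha=\min\Big\{1,\frac rq\Big\},\qquad\lambda_n=\mu_n^{p-1},\qquad\omega_n=\mu_n\rho_n^m.$$

Our condition on the step sizes is

$$\sum_{n=1}^\infty|\omega_{n+1}^\alpha-\omega_n^\alpha|=\infty.\tag{$V_r$}$$

From the definitions,

$$\begin{aligned}\omega_{n+1}-\omega_n&=(\mu_{n+1}-\mu_n)\rho_n^m&&\text{if }\mu_{n+1}\ge\mu_n,\\(\omega_{n+1}/\omega_n)^{r/q}&=\lambda_{n+1}/\lambda_n&&\text{if }\mu_{n+1}<\mu_n.\end{aligned}\tag{3.1}$$

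A positive sequence has finite variation exactly when its total increase is finite. Since $q\le2$, it follows that $(V_2)$ is (1.4). Condition $(V_r)$ is unaffected by repeating terms. If $\mu_n\to\infty$, it holds automatically when $r=p$ or when $\{\mu_n\}$ is nondecreasing.

### 3.1. Backward-backward algorithm

Let $f,g\in\Gamma(X)$ have minimizers $a$ and $b$ respectively, and let one of them have growth of order $r$. We normalize $f(a)=g(b)=0$. For the iterates (1.3), write

$$s_n=d(x_n,y_n),\qquad s_n'=d(y_n,x_{n+1}),\qquad\sigma_n=\frac{\max\{s_n,s_n'\}}{\mu_n},$$

$$F_n=f(x_{n+1})+g(y_n),\qquad E_n=F_n+\frac{(s_n')^p}{p\lambda_n}.$$

For constant steps and $p=2$, $E_n$ is the decreasing energy used in [4]. We begin by estimating its response to a change of step size.

**Lemma 3.1.** *There is a constant $C$, independent of $n$, such that*

$$d(x_{n+1},a)\le C(1+F_n)^{1/r},\qquad d(y_n,b)+(\lambda_nE_n)^{1/p}\le C(1+d(x_n,a)),\tag{3.2}$$

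$$\lambda_{n+1}E_{n+1}\le C(1+F_n)^{p/r},\tag{3.3}$$

$$E_n\le C\sigma_n^{p-1}\big((1+E_n)^{1/r}+(\lambda_nE_n)^{1/p}\big),\tag{3.4}$$

$$E_{n+1}\le\frac{\lambda_n}{\lambda_{n+1}}E_n-\Big(\frac{\lambda_n}{\lambda_{n+1}}-1\Big)F_n.\tag{3.5}$$

*Moreover, if $\mu_{n+1}\ge\mu_n$, then*

$$E_n-E_{n+1}\ge C^{-1}(\mu_{n+1}-\mu_n)\sigma_{n+1}^p.\tag{3.6}$$

*Proof.* If $f$ has growth of order $r$, the first part of (3.2) is immediate. If $g$ does, use $d(x_{n+1},a)\le2d(y_n,a)$. Lemma 2.5 also gives

$$d(y_n,b)\le2d(x_n,b),\qquad p\lambda_nE_n\le d(x_n,b)^p+d(y_n,a)^p.$$

This proves the second part of (3.2), and (3.3) follows from the two parts.

By (2.4),

$$E_n\le\sigma_n^{p-1}\big(d(x_{n+1},a)+d(y_n,b)+s_n'\big).$$

Here $d(y_n,b)\le s_n'+d(x_{n+1},a)+d(a,b)$ and $s_n'\le(p\lambda_nE_n)^{1/p}$. Together with (3.2), this gives (3.4).

Next apply (2.3) to $y_{n+1}$ with $v=y_n$, apply it to $x_{n+2}$ with $v=x_{n+1}$, and add. Since $d(y_{n+1},y_n)\ge|s_{n+1}-s_n'|$ and $d(x_{n+2},x_{n+1})\ge|s_{n+1}'-s_{n+1}|$, we obtain

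$$E_{n+1}+\frac{c}{2p\lambda_{n+1}}\big(|s_{n+1}-s_n'|^p+|s_{n+1}'-s_{n+1}|^p\big)\le F_n+\frac{(s_n')^p}{p\lambda_{n+1}}.$$

The right-hand side equals that of (3.5), which proves (3.5).

If $\mu_{n+1}\ge\mu_n$, put $\delta=1-\mu_n/\mu_{n+1}$. Then $\delta\le\min\{1,\lambda_{n+1}/\lambda_n-1\}$, and the last display yields

$$\begin{aligned}E_n-E_{n+1}&\ge\frac{c\delta}{2p\lambda_{n+1}}\big((s_n')^p+|s_{n+1}-s_n'|^p+|s_{n+1}'-s_{n+1}|^p\big)\\&\ge\frac{3^{1-p}c\,\delta}{2p\lambda_{n+1}}(\mu_{n+1}\sigma_{n+1})^p.\end{aligned}$$

This is (3.6). ∎

**Theorem 3.2.** *Let $X$ be a complete $p$-uniformly convex space. Let $f,g\in\Gamma(X)$ have minimizers, and let one of them have growth of order $r\in[1,p]$. Suppose that $\mu_n\to\infty$ and that one of the following holds:*

*(a) $r=p$;*

*(b) $X$ is CAT(0);*

*(c) $\inf_n\mu_{n+1}/\mu_n>0$ and $(V_r)$ is satisfied.*

*Then the sequences (1.3) are bounded, and*

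$$\Psi(x_{n+1},y_n)-\min\Psi=O(\mu_n^{1-p}).\tag{3.7}$$

*If, in addition, one of $f,g$ is well posed, then $(x_n,y_n)$ converges strongly to the unique solution $(\bar x,\bar y)$ of (1.1) for which $d(\bar x,\bar y)$ is least, and (3.7) holds with $o$ in place of $O$.*

*Proof.* We first show that $\{x_n\}$ is bounded. By (3.2), this holds if $\{E_n\}$ is bounded.

*Case (a).* By (3.3), $E_{n+1}\le\frac12(1+E_n)$ for large $n$, so $\{E_n\}$ is bounded.

*Case (b).* Let $\delta=d(a,b)$. Let $D_g,D_f\ge0$ be the quantities (2.5) for the two halves of step $n$, with $v=b$ and $v=a$ respectively. By (2.1),

$$D_f+D_g+(s_n-\delta)^2+(s_n')^2\le\delta^2+d(x_n,a)^2-d(x_{n+1},a)^2.$$

If $d(x_{n+1},a)>d(x_n,a)$, then $D_f,D_g\le\delta^2$ and $s_n,s_n'\le2\delta$. By (2.5) and $\inf\lambda_n>0$, $F_n$ is then at most a fixed constant. By (3.2), so is $d(x_{n+1},a)$. Hence $\{x_n\}$ is bounded.

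*Case (c).* By (a), we may assume $r<p$, so that $m,\beta>0$. Choose $\delta\in(0,1]$ with $\lambda_{n+1}\ge\delta\lambda_n$ for all $n$, and put $\bar E_n=\max\{1,E_n\}$. By (3.3),

$$E_{n+1}\le C_1\bar E_n^{m+1}/\lambda_n$$

for some constant $C_1$. Fix $\varepsilon>0$ with $(C_1\varepsilon)^m\le\delta$, and then $N$ with $\varepsilon\lambda_n\ge1$ for all $n\ge N$.

Suppose that $\bar E_n^m\le\varepsilon\lambda_n$ for some $n\ge N$. Then $E_{n+1}^m\le\delta\bar E_n^m\le\varepsilon\lambda_{n+1}$. Thus $\bar E_{n+1}\le\bar E_n$ and $\bar E_{n+1}^m\le\varepsilon\lambda_{n+1}$, and $\{E_n\}$ is bounded by induction. It remains to exclude the possibility that

$$E_n^m>\varepsilon\lambda_n\ge1\qquad\text{for all }n\ge N.\tag{3.8}$$

Assume (3.8), and put $U_n=\rho_n^{p-1}E_n$. By (3.5) and (3.6), $\{U_n\}$ is nonincreasing. By (3.8), the sequence

$$\omega_n/U_n^\beta=\mu_n/E_n^\beta\tag{3.9}$$

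is bounded. Consequently $\{\omega_n\}$ is bounded. Below, $c_1,c_2,\dots$ are positive constants and $n$ is large.

By (3.8), $\lambda_nE_n\le E_n^{p/r}/\varepsilon$. So (3.4) gives $\sigma_n^p\ge c_1E_n^{q(1-1/r)}=c_1E_n^{1-\beta}$. If $\mu_{n+1}\ge\mu_n$, then (3.6) and (3.1) give

$$\frac{U_n}{U_{n+1}}-1\ge c_2\frac{\mu_{n+1}-\mu_n}{E_{n+1}^\beta}=c_2\frac{\omega_{n+1}-\omega_n}{U_{n+1}^\beta}.\tag{3.10}$$

Also $\lambda_nE_n\to\infty$, so (3.3) gives $F_n\ge c_3(\lambda_{n+1}E_{n+1})^{r/p}$. If $\mu_{n+1}<\mu_n$, then (3.5), (3.1) and the identity $\beta r/q=1-r/p$ give

$$\frac{U_n}{U_{n+1}}-1\ge c_3\Big(\frac{\lambda_n}{\lambda_{n+1}}-1\Big)\Big(\frac{\mu_{n+1}}{E_{n+1}^\beta}\Big)^{r/q}=c_3\frac{\omega_n^{r/q}-\omega_{n+1}^{r/q}}{U_{n+1}^{\beta r/q}}.\tag{3.11}$$

Let $I=\{n:\mu_{n+1}\ge\mu_n\}$ if $\alpha=1$, and $I=\{n:\mu_{n+1}<\mu_n\}$ if $\alpha<1$. For large $n\in I$ we have shown that

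$$U_n/U_{n+1}\ge1+c_4u_n,\qquad\text{where }u_n=|\omega_{n+1}^\alpha-\omega_n^\alpha|/U_{n+1}^{\alpha\beta}.$$

These $u_n$ are bounded, by the middle expressions in (3.10) and (3.11), the boundedness of (3.9), and $\lambda_n/\lambda_{n+1}\le1/\delta$. Hence $(1+c_4u_n)^{\alpha\beta}\ge1+c_5u_n$, and therefore

$$U_n^{\alpha\beta}-U_{n+1}^{\alpha\beta}\ge c_5|\omega_{n+1}^\alpha-\omega_n^\alpha|\qquad\text{for large }n\in I.$$

Summing, we find that either the total increase or the total decrease of the bounded sequence $\{\omega_n^\alpha\}$ is finite. Then both are finite, contrary to $(V_r)$. This excludes (3.8).

In all three cases $\{x_n\}$ is bounded. By (3.2), $\{y_n\}$ and $\{\lambda_nE_n\}$ are bounded, and (3.7) follows.

If $f$ is well posed, then (3.7) gives $x_n\to a$, and Lemma 2.6 gives $y_n\to P_{\operatorname{argmin}g}\,a$. If $g$ is well posed, then $y_n\to b$ and $x_n\to P_{\operatorname{argmin}f}\,b$. In either case the limit is the stated solution. Finally, $\sigma_n=O(1/\mu_n)$, so (2.4) gives

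$$F_n\le\sigma_n^{p-1}\big(d(x_{n+1},\bar x)+d(y_n,\bar y)\big)=o(\mu_n^{1-p}).\qquad∎$$

**Corollary 3.3.** *Let $f,g\in\Gamma(X)$ have minimizers, and let $\mu_n\to\infty$. Then $(x_n,y_n)$ converges strongly to a solution of (1.1) in each of the following cases:*

*(i) one function is well posed, and $X$ is bounded or CAT(0);*

*(ii) one function is well posed, and $\{\mu_n\}$ is nondecreasing;*

*(iii) one function is uniformly convex, and $p=2$;*

*(iv) one function is uniformly convex, $\inf_n\mu_{n+1}/\mu_n>0$, and (1.4) holds.*

*Proof.* Combine Lemma 2.4 with Theorem 3.2, taking $r=p$ when $X$ is bounded. ∎

### 3.2. Sharpness of the step-size conditions

**Proposition 3.4.** *Let $X=[0,1]$, $f(x)=x^2$ and $g(y)=(1-y)^2$. If $(x_n,y_n)$ converges to the solution $(0,1)$ of (1.1), then $\mu_n\to\infty$.*

*Proof.* We have $y_n\in[x_n,1]$ and $2\lambda_n(1-y_n)=(y_n-x_n)^{p-1}$. The right-hand side tends to $1$, while $1-y_n\to0$. ∎

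Taking $\mu_n=n$ for even $n$ and $\mu_n=1$ for odd $n$ gives a counterexample to Statement 1.1. Corollary 3.3(i) contains its corrected form.

We turn to $(V_r)$. A *repetition* of a sequence $\{\nu_i\}$ is obtained by listing each $\nu_i$, in order, $N_i$ times, where $1\le N_i<\infty$. We shall first prescribe the iterates and then fit a norm to them. Fitting a problem to prescribed iterates is a known technique for convex functions on Euclidean space [7, 16].

The first lemma constructs two scalar quantities. The quantity $H$ will be the Hilbert length of an iterate, and $s$ will approximate the distance between consecutive iterates. Write $\Lambda_i=\nu_i^{p-1}$. Given $\gamma\in(0,1)$, call $(s,H)\in(0,\infty)^2$ *$i$-admissible* if

$$2s<H,\qquad\Lambda_iH^{r-1}<\gamma^2s^{p-1}.\tag{3.12}$$

**Lemma 3.5.** *Let $1\le r<p$ and $\gamma\in(0,1)$. Suppose that the positive sequence $\{\nu_i\}$ violates $(V_r)$ and that $\sup_i\nu_{i+1}/\nu_i<\infty$. Then for each $i$ there are $\varepsilon_i>0$, a smooth function $W_i$ with compact support in $(0,1)$, and a smooth path of $i$-admissible pairs $(s,H)$ on $[0,1]$ satisfying*

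$$s'=(W_i-\varepsilon_i)s,\qquad\Big(\frac2rH^r\Big)'=-\frac{W_is^p}{\Lambda_i}.\tag{3.13}$$

*These can be chosen so that path $i+1$ begins where path $i$ ends.*

*Proof.* Form $\rho_i$ and $\omega_i$ from $\{\nu_i\}$. Since $\{\omega_i^\alpha\}$ has finite variation, it is bounded, and both $\{\omega_i\}$ and $\{\omega_i^{r/q}\}$ have finite variation. For $T>0$ put

$$T_i=T\rho_i^{1-p},\qquad\chi_i=\frac{\nu_i}{T_i^\beta}=\frac{\omega_i}{T^\beta},\qquad\mathcal E_i(s,H)=\frac2rH^r+\frac{s^p}{p\Lambda_i},\qquad\theta=\frac{s^p}{p\Lambda_i\mathcal E_i}.$$

Thus $\Lambda_i=\chi_i^{p-1}T_i^m$, $s^p=p\theta\Lambda_i\mathcal E_i$ and $H^r=\frac r2(1-\theta)\mathcal E_i$. If $T_i/2\le\mathcal E_i\le T_i$, these identities give

$$\frac sH\le C\Big(\frac{\chi_i^{r/q}}{1-\theta}\Big)^{1/r},\qquad\frac{\Lambda_iH^{r-1}}{s^{p-1}}=\frac{H^{r-1}s}{p\theta\mathcal E_i}\le C\Big(\frac{\chi_i}\theta\Big)^{1/q},$$

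where $C$ depends only on $p$ and $r$. Since $\Lambda_{i+1}/\Lambda_i$ is bounded, there is $C_0$, independent of $i$ and $T$, such that a pair with $T_i/2\le\mathcal E_i\le T_i$ is both $i$-admissible and $(i+1)$-admissible whenever

$$C_0\chi_i\le\theta\le1-C_0\chi_i^{r/q}.\tag{3.14}$$

Call $i$ a *rise* if $\nu_{i+1}\ge\nu_i$, and a *fall* otherwise. Set

$$\delta_i=\begin{cases}2(p-1)C_0(\chi_{i+1}-\chi_i)&\text{at a rise},\\2C_0(\chi_i^{r/q}-\chi_{i+1}^{r/q})&\text{at a fall}.\end{cases}$$

Fix $T$ so large that every interval (3.14) is nonempty and $\sum_i\delta_i\le\frac14$.

We arrange inductively that path $i$ starts at an $i$-admissible pair with

$$1-\sum_{j<i}(\delta_j+2^{-j-2})\le\mathcal E_i/T_i\le1.\tag{3.15}$$

The left-hand side is at least $\frac12$. For $i=1$, take $\mathcal E_1=T_1$ and any $\theta$ in (3.14).

Given the starting pair of path $i$, choose a target on the same level curve of $\mathcal E_i$. Its value of $\theta$ is the left endpoint of (3.14) at a rise, and the right endpoint at a fall. On this curve $H$ decreases as $s$ increases, so (3.12) defines an interval of values of $s$. The whole arc from the starting pair to the target is therefore $i$-admissible.

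Choose $W_i$ of constant sign with $\int_0^1W_i=\log(s_{\rm target}/s_{\rm start})$. For $\varepsilon_i=0$, the solution of (3.13) follows this arc to the target. In general $\mathcal E_i'=-\varepsilon_is^p/\Lambda_i$. By continuous dependence, a sufficiently small $\varepsilon_i>0$ gives a path with these properties:

- it is $i$-admissible throughout and $(i+1)$-admissible at its endpoint;
- $\mathcal E_i/T_i$ decreases along it by at most $2^{-i-2}$;
- at its endpoint, $\theta\le2C_0\chi_i$ at a rise, and $1-\theta\le2C_0\chi_i^{r/q}$ at a fall.

At that endpoint,

$$\frac{\mathcal E_{i+1}/T_{i+1}}{\mathcal E_i/T_i}=\begin{cases}1-\theta(1-\Lambda_i/\Lambda_{i+1})&\text{at a rise},\\1-(1-\theta)(1-\Lambda_{i+1}/\Lambda_i)&\text{at a fall}.\end{cases}$$

At a rise, $1-\Lambda_i/\Lambda_{i+1}\le(p-1)(1-\chi_i/\chi_{i+1})$. At a fall, $\Lambda_{i+1}/\Lambda_i=(\chi_{i+1}/\chi_i)^{r/q}$ by (3.1). In both cases the displayed ratio lies in $[1-\delta_i,1]$. This gives (3.15) for $i+1$. ∎

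**Theorem 3.6.** *Let $1\le r<p$. Suppose that the positive sequence $\{\nu_i\}$ tends to infinity, violates $(V_r)$, and satisfies $\sup_i\nu_{i+1}/\nu_i<\infty$. Then there are a repetition $\{\mu_n\}$ of $\{\nu_i\}$, a $p$-uniformly convex Banach space $X$ isomorphic to $\ell^2$, functions $f,g\in\Gamma(X)$ and a point $x_1\in X$ such that:*

*(i) $f$ and $g$ are well posed with common minimizer $0$, have growth of order $r$, and are uniformly convex if $r\ge2$;*

*(ii) the iterates (1.3) satisfy $\|x_n\|\to\infty$ and $\|y_n\|\to\infty$.*

*Proof.* Let $\mathcal H=\mathbb R\oplus L^2(\mathbb R)\oplus L^2(\mathbb R)$, with Hilbert norm $|\cdot|$. Consider the closed subspaces

$$M_0=\mathbb R\oplus L^2\oplus0,\qquad M_1=\mathbb R\oplus0\oplus L^2.$$

Let $f(z)=|z|^r/r$ on $M_0$ and $g(z)=|z|^r/r$ on $M_1$, each with value $+\infty$ elsewhere. These functions satisfy (i) for every equivalent strictly convex norm. For their uniform convexity when $r\ge2$, use Lemma 2.1 with exponent $r$.

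We fix a sufficiently small $\gamma>0$, depending only on $p$ and $r$. All $O$-constants below depend only on $p$ and $r$, and not on $\gamma$.

*Step 1: the iterates.* Take the paths of Lemma 3.5. For integers $N_i$ to be chosen, stretch path $i$ linearly over an interval of length $L_i=(2N_i\varepsilon_i/\gamma)^{1/2}$, called *phase $i$*. Place the phases consecutively, starting at $0$. Divide phase $i$ into $2N_i$ equal cells, each of length $\varepsilon_i/(\gamma L_i)$.

Let $0=t_0<t_1<\cdots$ be the resulting grid, and put $h_k=t_k-t_{k-1}$. Let $h(t)=h_k$ on $(t_{k-1},t_k]$. On phase $i$, let $w$ be the stretched version of $W_i/L_i$, and put

$$R=\sqrt{H^2-s^2},\qquad\kappa=\Lambda_iH^{r-2}s^{1-p},\qquad\zeta=-\frac{ws}R\Big(\frac1{2\kappa}+s\Big).$$

The functions $s,H,R$ are continuous. By (3.12) and (3.13), on each phase

$$s\le R\le H,\quad\kappa H\le\gamma^2,\quad s'=(w-\gamma h)s,\quad\kappa(H^2)'=-ws,\quad R'=\zeta+\frac{\gamma hs^2}R.\tag{3.16}$$

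On phase $i$, both $w$ and $\zeta$ are $L_i^{-1}$ times stretched versions of fixed smooth functions with compact support in $(0,1)$. We can therefore choose the $N_i$ successively so large that:

- $h$ is nonincreasing and $h\le\gamma$;
- $L_i\ge6$, and $w=\zeta=0$ within distance $3$ of every endpoint of a phase;
- $|w|,|w'|\le\gamma^2$ and $|\zeta|,|\zeta'|\le s$.

In particular, $w$ and $\zeta$ are smooth on $[0,\infty)$, and

$$|s'|\le2\gamma^2s,\qquad|R'|\le2s,\qquad|H'|\le3s.\tag{3.17}$$

Let $G(t)\in L^2(\mathbb R)$ be the function $\tau\mapsto(2/\pi)^{1/4}\exp(-(\tau-t)^2)$. Then

$$\langle G(t),G(t')\rangle=\exp(-(t-t')^2/2),\qquad|G(t)-G(t')|\le|t-t'|.$$

The curves $Z_0=(R,sG,0)\in M_0$ and $Z_1=(R,0,sG)\in M_1$ satisfy $|Z_0|=|Z_1|=H$ and have speed $O(s)$. Put $z_k=Z_0(t_k)$ for even $k$ and $z_k=Z_1(t_k)$ for odd $k$. If $[t_{k-1},t_k]$ lies in phase $i$, define

$$\ell_k=\frac{s(t_{k-1})+s(t_k)}2,\qquad e_k=(-1)^k\frac{z_{k-1}-z_k}{\ell_k},\qquad\kappa_k=\Lambda_iH(t_k)^{r-2}\ell_k^{1-p}.$$

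By (3.16) and (3.17), $|e_k|^2=2+O(\gamma^2)\le4$ and $\kappa_k|z_k|=O(\gamma^2)$.

*Step 2: the supporting functionals.* We construct vectors $\xi_k$ with $|\xi_k|\le2$ that satisfy (2.2) for a fixed $\eta>0$, and such that

$$(-1)^k\xi_k-\kappa_kz_k\ \perp\ M_{k\bmod2}.\tag{3.18}$$

We treat even $k$. For odd $k$, interchange the two copies of $L^2$ and the two parities, and reverse the signs of $\xi_k$ and of all the $e_j$.

A subscript $*$ denotes evaluation at $t_{k-1}$. Put

$$\xi_k=\kappa_kz_k+\big(0,\,0,\,A\exp(B^2/2)\,G(t_{k-1}+B)\big),$$

with $A$ and $B$ to be chosen. For $j\ge1$, let $j'$ be the even and $j''$ the odd member of $\{j-1,j\}$, and write

$$u=t_{j'}-t_k,\qquad v=t_{j''}-t_{k-1}.$$

Then $e_j=(Z_1(t_{j''})-Z_0(t_{j'}))/\ell_j$, and

$$\langle\xi_k,e_j\rangle=\kappa_k\langle z_k,e_j\rangle+A\frac{s(t_{j''})}{\ell_j}\exp(Bv-v^2/2).\tag{3.19}$$

Choose $A$ so that $\langle\xi_k,e_k\rangle=1$. This equation does not involve $B$, and it gives $A=1+O(\gamma^2)$. Then define $B$ by

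$$s_*\big((A-\tfrac12)w_*+AB\big)+\kappa_kR(t_k)\zeta_*=0.\tag{3.20}$$

Thus $B=O(\gamma^2)$, $|\xi_k|\le2$, and (3.18) holds.

By (3.19), $\langle\xi_k,e_j\rangle\ge-\frac12$ for all $j$. If $|v|>1$, then also

$$\langle\xi_k,e_j\rangle\le\exp(-\tfrac12)+O(\gamma^2)\le\tfrac23.$$

Since $|e_j-e_k|\le4$, these bounds are sufficient for any $\eta\le1/48$. It remains to prove the upper bound in (2.2) when $|v|\le1$.

In this case $|u|\le2$, and $s=s_*(1+O(\gamma^2))$ at all points involved. We have

$$\ell_j\big(\langle\xi_k,e_j\rangle-1\big)=P(v)-Q(u),\qquad P(0)=Q(0),\tag{3.21}$$

where

$$\begin{aligned}P(v)&=s(t_{k-1}+v)\big(A\exp(Bv-v^2/2)-\tfrac12\big)+\kappa_kR(t_k)R(t_{k-1}+v),\\Q(u)&=\tfrac12s(t_k+u)+\kappa_k\langle z_k,Z_0(t_k+u)\rangle.\end{aligned}$$

Between two grid points, $h$ is at most their distance. Hence (3.16) gives

$$s(t_{k-1}+v)=s_*\big(1+w_*v+O(\gamma v^2)\big),\qquad R(t_{k-1}+v)=R_*+\zeta_*v+O(s_*v^2).$$

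Moreover,

$$A\exp(Bv-v^2/2)=A+ABv+\big(\exp(-v^2/2)-1\big)+O(\gamma v^2).$$

The linear terms of $P$ cancel by (3.20). As $1-\exp(-v^2/2)\ge v^2/3$ for $|v|\le1$, we obtain

$$P(v)-P(0)=s_*\big(\exp(-v^2/2)-1\big)+O(\gamma s_*v^2)\le-\tfrac14s_*v^2.\tag{3.22}$$

For $Q$, polarization and (3.16) give

$$2(Q(u)-Q(0))=\int_{t_k}^{t_k+u}s\Big(w\Big(1-\frac{\kappa_k}\kappa\Big)-\gamma h\Big)dt-\kappa_k|Z_0(t_k+u)-z_k|^2.$$

If $w(t)\ne0$ at a point of this integral, then $t$ and $[t_{k-1},t_k]$ lie in the same phase. By (3.17), $\kappa_k/\kappa(t)=1+O(|u|+h_k)$ at such a point. The last term is $O(\kappa_ks_*^2u^2)=O(\gamma^2s_*u^2)$. Therefore

$$Q(u)-Q(0)=-\frac\gamma2\int_{t_k}^{t_k+u}sh\,dt+O\big(\gamma^2s_*|u|(|u|+h_k)\big).\tag{3.23}$$

Suppose that $j>k$. Then $v\ge h_k$. Since $h$ is nonincreasing, also

$$0\le u\le v+h_{j''+1}-h_k\le v.$$

Thus (3.23) is $O(\gamma s_*v^2)$, and (3.22) gives $P(v)-Q(u)\le-s_*v^2/5\le-s_*(u^2+v^2)/10$.

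Suppose that $j<k$. Then $j'\le k-2$. Put $\bar h=h_{j'+1}\ge h_k$. Since $j''\le j'+1$, we have $h_k\le|u|\le|v|+2\bar h$, and so $u^2+v^2\le8(v^2+\bar h^2)$. As $u<0$, the first term on the right of (3.23) is positive. The cell $[t_{j'},t_{j'+1}]$ alone contributes at least $\gamma s_*\bar h^2/4$ to it. Hence

$$P(v)-Q(u)\le-\tfrac14s_*(v^2+\gamma\bar h^2)+O(\gamma^2s_*u^2)\le-\frac\gamma{32}s_*(u^2+v^2)+O(\gamma^2s_*u^2).$$

In both cases, for small $\gamma$,

$$P(v)-Q(u)\le-\frac\gamma{40}s_*(u^2+v^2).$$

Finally, (3.17) and the speed bound for $Z_0,Z_1$ give $|e_j-e_k|=O(|u|+|v|)$. By (3.21), condition (2.2) holds with $\eta$ a small fixed multiple of $\gamma$.

*Step 3: verification of the algorithm.* Let $X$ be $\mathcal H$ with the norm from Lemma 2.2. Let $[t_{k-1},t_k]$ lie in phase $i$, and let $z\in M_{k\bmod2}$. Then $\|z_{k-1}-z_k\|=\ell_k$, and (3.18) gives

$$\|z_{k-1}-z\|\ge(-1)^k\langle\xi_k,z_{k-1}-z\rangle=\ell_k-\kappa_k\langle z_k,z-z_k\rangle.$$

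By the convexity of $t\mapsto t^p$ and the definition of $\kappa_k$,

$$\frac{\|z_{k-1}-z\|^p}{p\Lambda_i}\ge\frac{\ell_k^p}{p\Lambda_i}-|z_k|^{r-2}\langle z_k,z-z_k\rangle.$$

By the convexity of $|\cdot|^r$,

$$\frac{|z|^r}r\ge\frac{|z_k|^r}r+|z_k|^{r-2}\langle z_k,z-z_k\rangle.$$

Adding these inequalities shows that $z_k=J^g_{\nu_i}z_{k-1}$ for odd $k$ and $z_k=J^f_{\nu_i}z_{k-1}$ for even $k$. Thus $x_n=z_{2n-2}$ and $y_n=z_{2n-1}$ are the iterates (1.3) when each $\nu_i$ is used $N_i$ times.

By (3.12), $H^{p-r}>\Lambda_i$ throughout phase $i$. Since $\Lambda_i\to\infty$, we conclude that $|z_k|\to\infty$, which proves (ii). ∎

**Corollary 3.7.** *Let $r\in[1,p]$, and let $\{\nu_i\}$ be a positive sequence whose ratios $\nu_{i+1}/\nu_i$ are bounded above and away from zero. The following are equivalent.*

*(i) The BBA converges strongly to a solution of (1.1) for every repetition of $\{\nu_i\}$, every complete $p$-uniformly convex space $X$, every starting point, and all $f,g\in\Gamma(X)$ with minimizers, one of which is well posed with growth of order $r$.*

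*(ii) $\nu_i\to\infty$, and $\{\nu_i\}$ satisfies $(V_r)$.*

*For $r=2$, the equivalence remains true if (i) is restricted to pairs of uniformly convex functions.*

*Proof.* Repetition preserves (ii) and the bounds on the ratios, so Theorem 3.2(c) shows that (ii) implies (i). Conversely, (i) gives $\nu_i\to\infty$ by Proposition 3.4. Then $(V_r)$ is automatic if $r=p$, and follows from Theorem 3.6 if $r<p$. For $r=2$, both counterexamples use uniformly convex functions, and Lemma 2.4 gives the remaining implication. ∎

**Remark 3.8.** The upper bound on the ratios in Theorem 3.6 can be met by first inserting intermediate values into each large increase. This does not change the sum in $(V_r)$. The quantifier over repetitions is part of Corollary 3.7: we do not claim that every individual sequence violating $(V_r)$ fails. Nor do we decide whether $(V_r)$ is needed in a particular space such as $L^p$.

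## 4. EXAMPLES

**Example 4.1.** Let $A>B>1$. Suppose that the step size is alternately multiplied by $A$ and divided by $B$, and that each value is kept for an arbitrary finite number of iterations. Starting from $\nu_1=1$, we find

$$\omega_{2k+1}=(A/B^{p/r})^k,\qquad\omega_{2k+2}=A\,\omega_{2k+1}.$$

By Corollary 3.7, convergence is guaranteed for all holding times and all problems in its class exactly when

$$A\ge B^{p/r}.$$

Take $p=4$ and uniformly convex $f,g$. Alternately quadrupling and halving the step size gives strong convergence in every complete $4$-uniformly convex space. Alternately tripling and halving it also gives $\mu_n\to\infty$, but for suitable holding times and a suitable renorming of $\ell^2$ the iterates tend to infinity.

**Example 4.2.** Let $r<p$ and $\tau>0$, and put

$$\nu_{2k-1}=2^{mk}k^{-\tau},\qquad\nu_{2k}=2\nu_{2k+1}.$$

Then $\nu_i\to\infty$, and the ratios are bounded above and away from zero. For large $k$ the only decreases are the halvings, so $\omega_{2k}$ and $\omega_{2k+1}$ are comparable to $k^{-\tau}$, with $\omega_{2k}=2^{p/r}\omega_{2k+1}$. Hence $(V_r)$ holds exactly when $\alpha\tau\le1$.

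For uniformly convex functions and $p>2$, the exact range in Corollary 3.7 is therefore $\tau\le1$. For general well-posed functions, with the sequence corresponding to $r=1$, it is $\tau\le p/(p-1)$.
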